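# A Dimension Threshold for Closure Models with Decoupled Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep time-delayed closure models tractable, Pan and Duraisamy assumed that the closure dynamics is a sum of separate contributions from the past time instances. We ask when this assumption is exact, and whether a longer memory can make up for the discarded cross-time interactions. For $Q$ generic smooth resolved variables, the answer changes at dimension $2Q$. On an attractor of box dimension below $2Q$, an exact decoupled closure exists with two continuous terms and at most two delays. On an attractor containing a convergent sequence of disjoint $2Q$-dimensional discs, there is no decoupled closure with bounded measurable terms, whatever the length of the memory. This already occurs at box dimension exactly $2Q$, and for $Q=1$ it occurs on the Lorenz attractor. The failure cannot be seen in the training error: every finite data set is fitted exactly by decoupled polynomial models that obey one uniform bound.

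## 1. Introduction

When a dynamical system is reduced to a few resolved variables, the discarded variables act on the retained ones through memory. Pan and Duraisamy [14] model this effect by appending a closure term $\delta\in\mathbb R^Q$ to the resolved state $\hat x\in\mathbb R^Q$ and learning its evolution from $p$ delays. A full library of interactions between the delays is too large, so they assume that

$$
\frac{\delta^{n+1}-\delta^n}{\Delta t}\approx\sum_{i=0}^{p}G_i(\hat x^{n-i},\delta^{n-i}). \tag{1.1}
$$

The number of features then grows linearly in $p$. Their analysis shows that (1.1) is exact for systems with "dual linear closure", in which the unresolved state enters linearly with constant coefficients. Their exact closure for the Lorenz system, on the other hand, contains cross-time terms. This raises the question of whether such terms can be traded for a longer memory.

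Without the restriction to sums, existence is well understood. By the theorems of Takens [19] and of Sauer, Yorke and Casdagli [15], more than $2d$ typical delayed measurements determine the state on a set of box dimension $d$. Barański et al. [2] halve this number when null sets may be ignored. Liu and Xiu [11] obtain minimal-order closures for linear systems and a condition for finite-memory approximation of nonlinear ones. None of these results gives an additive structure in the nonlinear case. Additive autoregressions are a standard model class in statistics [4]. Slote and Fish [16] show that one additive layer can be insufficient on delay coordinates, and note that general lower bounds are delicate because the delay vectors fill only a thin set.

A second line of work concerns superpositions. Kolmogorov [10] and Ostrand [12] write all continuous functions as sums of functions of specially constructed, non-smooth inner functions. For smooth inner maps this is impossible on domains of dimension larger than that of the target space, as shown in various settings by Vitushkin and Henkin [21], Fridman [5] and Kaufman [9]. Sternfeld [17, 18] characterized representability by inequalities between measures and their marginals. He showed that discrete measures suffice as tests for two inner maps, but not for three.

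The goal of this work is to determine when (1.1) is exact for smooth resolved variables on a possibly fractal set $X$ of upper box dimension $d$. For generic resolved variables, the outcome is as follows.

| Set of states $X$ | Exact decoupled closure with continuous $G_i$ |
|---|---|
| $d<Q$ | exists with $p=0$ |
| $d<3Q/2$ | exists with $p=1$ |
| $d<2Q$ | exists with $p=2$ |
| contains a stack of $2Q$-discs (possible with $d=2Q$) | does not exist for any $p$ |

The first row is the usual embedding regime. In the next two rows a single time instance need not determine the state, yet decoupling requires no more memory than the embedding bound $(p+2)Q>2d$. The last row extends the classical obstructions to sets whose dimension *equals* that of the target space of the inner maps. We also show that decoupled sums typically miss some continuous function on *every* set of Hausdorff dimension above $2Q$.

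The remainder is organized as follows. Section 2 formulates the problem. Section 3 proves a quantitative strengthening of the injectivity statement in [15]. Section 4 contains the main theorems, which are applied to a linear system in Section 5 and to chaotic attractors in Section 6. Section 7 concludes.

## 2. Description of the decoupling problem

Consider the full order model $x^{n+1}=T(x^n)$, where $U\subset\mathbb R^N$ is open and $T:U\to U$ is a $C^\infty$ diffeomorphism onto its image. Let $X\subset U$ be a nonempty compact set, for instance an attractor, and let $d$ be its upper box dimension. Throughout, we assume:

**(P)** $X$ contains at most countably many periodic points of $T$.

The resolved state is $\hat x=h(x)$, where $h=(h^1,\dots,h^Q)$ belongs to the Fréchet space $\mathcal H=C^\infty(U,\mathbb R^Q)$. In [14], $h$ is a coordinate projection. A small perturbation of it amounts to a small smooth change of the partition into resolved and unresolved variables. Given a smooth truncated vector field $\hat F_0:\mathbb R^Q\to\mathbb R^Q$, the closure term is

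$$
\delta^n=\frac{\hat x^{n+1}-\hat x^n}{\Delta t}-\hat F_0(\hat x^n).
$$

**Definition 2.1 (Decoupled closure).** A decoupled closure on $X$ with memory $p$ is a family of maps $G_0,\dots,G_p:\mathbb R^{2Q}\to\mathbb R^Q$ for which (1.1) is an equality along every trajectory with $x^{n-p}\in X$.

Put $m=2Q$, and define

$$
h_i=h\circ T^i,\qquad W_j=(h_j,h_{j+1}):U\to\mathbb R^m .
$$

**Lemma 2.2.** *There is a bijection between families $(G_i)$ and families $(g_j)$ of maps $\mathbb R^m\to\mathbb R^Q$ under which $\Delta t^2$ times the error in (1.1) equals the value at $x^{n-p}$ of the residual*

$$
\mathcal R=h_{p+2}-\sum_{j=0}^p g_j\circ W_j .
$$

*The bijection preserves continuity, Borel measurability and boundedness on compact sets. It preserves polynomials if $\hat F_0$ is a polynomial.*

*Proof.* We have $(\hat x^n,\delta^n)=\Lambda(\hat x^n,\hat x^{n+1})$ for the diffeomorphism $\Lambda(a,b)=(a,(b-a)/\Delta t-\hat F_0(a))$. Moreover,

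$$
\Delta t\,(\delta^{n+1}-\delta^n)=\hat x^{n+2}-E(\hat x^n,\hat x^{n+1}),\qquad E(a,b)=2b-a+\Delta t\,\big(\hat F_0(b)-\hat F_0(a)\big).
$$

Set $g_j=\Delta t^2G_{p-j}\circ\Lambda$ for $j<p$, and $g_p=\Delta t^2G_0\circ\Lambda+E$. ∎

A property of $h$ is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal H$. It is *prevalent* if it fails only on a shy set in the sense of [7]. We use the following facts from [7]. A Borel set is shy if it meets every translate of some fixed finite-dimensional subspace in a Lebesgue null set. Shy sets have empty interior, and countable unions of shy sets are shy.

The total variation of a signed measure $\nu$ is denoted by $\|\nu\|$, and its image under a map $V$ by $V_*\nu$.

## 3. Framework of coincidence counting

Embedding theorems exclude coincidences between the measurements of two states. A sum such as (1.1) can also be obstructed by chains of coincidences among many states. Some of these states may lie on the same orbit, so that a single coincidence appears at several delays. We therefore count coincidences per orbit.

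### 3.1. Sparse observables

Two points are said to lie on the same orbit if one is an iterate of the other. Since $T$ is injective, this is an equivalence relation, and an orbit containing a periodic point is a finite cycle. For a finite set $A\subset X^+=\bigcup_{j\ge0}T^jX$, let $o(A)$ be the number of non-periodic orbits that meet $A$, and let

$$
c_h(A)=\sum_{q=1}^Q\big(|A|-|h^q(A)|\big).
$$

**Definition 3.1 (Sparse observable).** The map $h$ is sparse if $c_h(A)\le d\,o(A)$ for every finite $A\subset X^+$.

The next proof is a many-point version of the covering argument in [15].

**Lemma 3.2.** *Sparsity is both generic and prevalent.*

*Proof.* Suppose that $c_h(A)>kd$, where $k=o(A)$. The count $c_h$ does not decrease when a point is added. We may therefore assume that $A$ consists of a finite set $P\subset X^+$ of periodic points, together with distinct points $T^jx_l$, where $0\le j\le J$, $1\le l\le k$ and $\mathbf x=(x_1,\dots,x_k)\in X^k$. List all these points as $u_1(\mathbf x),\dots,u_s(\mathbf x)$. For some rational $\eta>0$, the tuple $\mathbf x$ belongs to the compact set

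$$
K=\{\mathbf x\in X^k:\ |u_a(\mathbf x)-u_b(\mathbf x)|\ge\eta\text{ for all }a\ne b\}.
$$

Choose a spanning tree in each level set of $h^q|_A$. This gives forests $\Gamma_1,\dots,\Gamma_Q$ on $\{1,\dots,s\}$ with a total of $r=c_h(A)>kd$ edges. The map

$$
\Phi_h:K\to\mathbb R^r,\qquad \Phi_h(\mathbf x)=\big(h^q(u_a(\mathbf x))-h^q(u_b(\mathbf x))\big)_{q,\ ab\in\Gamma_q},
$$

then has a zero. By (P), there are only countably many choices of $k,J,P,\eta$ and the forests. For each choice, the set $\mathcal B=\{h:0\in\Phi_h(K)\}$ is closed. It suffices to show that $\mathcal B$ is shy, since it is then also nowhere dense.

Let $\mathcal P\subset\mathcal H$ be the space of polynomial maps of degree at most $s$. These maps interpolate arbitrary values at $s$ distinct points, and differences along the edges of a forest can be prescribed freely. Hence $\pi\mapsto\Phi_\pi(\mathbf x)$ maps $\mathcal P$ linearly onto $\mathbb R^r$ for each $\mathbf x\in K$. By compactness, its $r$th singular value is bounded below on $K$.

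Fix $h\in\mathcal H$, a ball in $\mathcal P$, and $t\in(kd,r)$. Cover $K$ by $O(\varepsilon^{-t})$ balls of radius $\varepsilon$ centered in $K$. For $\pi$ in the fixed ball, the maps $\Phi_{h+\pi}$ are uniformly Lipschitz on $K$. Thus $h+\pi\in\mathcal B$ forces $|\Phi_h+\Phi_\pi|\le C\varepsilon$ at one of the centers. For each center, this confines $\pi$ to a set of measure $O(\varepsilon^r)$. The total measure is $O(\varepsilon^{r-t})$, which tends to zero. ∎

### 3.2. An inequality for delayed marginals

**Theorem 3.3.** *If $h$ is sparse, then for every $L\ge1$ and every finitely supported signed measure $\nu$ on $X$,*

$$
\sum_{i=0}^{L-1}\sum_{q=1}^Q\|(h_i^q)_*\nu\|\ \ge\ (LQ-2d)\,\|\nu\|. \tag{3.1}
$$

*Proof.* Let $A=\bigcup_{i<L}T^i(\operatorname{supp}\nu)$. For an orbit $O$ meeting $A$, put $d_O=0$ if $O$ is periodic and $d_O=d$ otherwise. We first construct weights $\theta_q:A\to[0,1]$ that sum to one on each level set of $h^q|_A$ and satisfy

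$$
\sum_{q=1}^Q\sum_{u\in A\cap O}\big(1-\theta_q(u)\big)\le d_O\qquad\text{for every }O. \tag{3.2}
$$

Regard each pair $(q,C)$, with $C$ a level set of $h^q|_A$, as a supplier of one unit that may be shipped to the orbits meeting $C$. The orbit $O$ demands $Q|A\cap O|-d_O$ units if this number is positive, and nothing otherwise. By the supply–demand theorem [6], all demands can be met provided that no family of orbits demands more than the total supply of its neighbors.

Take a family of orbits with positive demands, and let $A'$ be the part of $A$ lying on them. The neighboring supply is

$$
\sum_q|h^q(A')|=Q|A'|-c_h(A')\ge Q|A'|-d\,o(A'),
$$

and the right-hand side is the demand of the family. So a shipment exists. Place the amount sent from $(q,C)$ to $O$ on a point of $C\cap O$, and place any unused supply anywhere in $C$. This defines $\theta_q$ and gives (3.2).

For real numbers $(a_u)_{u\in C}$ on a level set $C$ of $h^q|_A$,

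$$
\Big|\sum_{u\in C}a_u\Big|\ge2\max_{u\in C}|a_u|-\sum_{u\in C}|a_u|\ge\sum_{u\in C}\big(2\theta_q(u)-1\big)|a_u|.
$$

Apply this to the masses of $T^i_*\nu$, and sum over $C$, $i$ and $q$. The left-hand side of (3.1) is then at least

$$
\sum_x|\nu(\{x\})|\Big(LQ-2\sum_{i<L}\sum_q\big(1-\theta_q(T^ix)\big)\Big).
$$

If $x$ is not periodic, the points $T^ix$ are distinct, so the inner double sum is at most $d$ by (3.2). If $x$ is periodic, (3.2) shows that all its terms vanish. ∎

Taking $\nu$ to be a difference of two point masses shows that $(h_0,\dots,h_{L-1})$ is injective on $X$ when $LQ>2d$, as in [15]. Inequality (3.1) controls any number of points with the same constant. The passage from a counting bound to an $\ell^1$ bound is analogous to the one used for expander graphs by Berinde et al. [3].

## 4. Theoretical results

In this section we write $\gamma=(p+2)Q-2d$.

### 4.1. Existence below the threshold

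**Theorem 4.1.** *Let $p\in\{0,1,2\}$ satisfy $\gamma>0$, and let $h$ be sparse. Then every $f\in C(X)$ can be written as*

$$
f=g\circ W_0+g'\circ W_p,\qquad g,g'\in C(\mathbb R^m),\qquad \|g\|_\infty,\|g'\|_\infty\le\Big(\frac{2Q}{\gamma}+1\Big)\|f\|_\infty .
$$

*Hence a continuous decoupled closure with memory $p$ exists. In particular, if $d<2Q$, then for generic and for prevalent $h$ there are continuous maps $G_0,G_2$ such that*

$$
\frac{\delta^{n+1}-\delta^n}{\Delta t}=G_0(\hat x^n,\delta^n)+G_2(\hat x^{n-2},\delta^{n-2})\qquad\text{whenever }x^{n-2}\in X.
$$

*Proof.* Since $p\le2$, each function $h_i^q$ with $0\le i\le p+1$ is one of the $2Q$ coordinates of $W_0$ or of $W_p$. Taking images does not increase total variation. Theorem 3.3 with $L=p+2$ therefore gives

$$
\|\nu\|\le\frac{2Q}{\gamma}\big(\|(W_0)_*\nu\|+\|(W_p)_*\nu\|\big)
$$

for every finitely supported $\nu$. For two maps, such an inequality implies the stated representation, by Lemma A.1. Apply this to the components of $h_{p+2}$ and use Lemma 2.2. ∎

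### 4.2. Loss of universality above the threshold

The negative results use the following localization. Let $x_0\in X$ be non-periodic. Choose an open ball $B\ni x_0$, with closure in $U$, such that $B,TB,\dots,T^{p+2}B$ are disjoint. For $\varphi\in C_c^\infty(B,\mathbb R^Q)$, let $\varphi^{[i]}$ equal $\varphi\circ T^{-i}$ on $T^iB$ and zero elsewhere. Then:

**(L)** For $0\le i\le p+2$, adding $\varphi^{[i]}$ to $h$ adds $\varphi$ to $h_i|_B$ and leaves the other maps among $h_0|_B,\dots,h_{p+2}|_B$ unchanged.

The first result is a converse to the representation in Theorem 4.1, valid for arbitrary sets. It uses Kaufman's energy method [8].

**Theorem 4.2.** *Suppose that $X$ has Hausdorff dimension greater than $2Q$. Then for prevalent $h$ and every $p$, some $f\in C(X)$ is not of the form $\sum_{j=0}^pg_j\circ W_j$ with continuous $g_j$.*

*Proof.* Fix $p$, and let $\mathcal E$ be the set of $h$ for which every $f$ has this form. By the open mapping theorem and iteration, $h\in\mathcal E$ if and only if the following holds for some integer $M$: each member of a fixed countable dense subset of the unit ball of $C(X)$ lies at distance less than $1/2$ from a sum with $g_j\in C(\mathbb R^m)$ and $\|g_j\|_\infty\le M$. For a given member and a given $M$, this condition is open in $h$. Hence $\mathcal E$ is Borel. By duality, each $h\in\mathcal E$ admits a constant $C$ such that

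$$
\|\nu\|\le C\sum_j\|(W_j)_*\nu\|\quad\text{for all finite signed Borel measures }\nu\text{ on }X. \tag{4.1}
$$

By Frostman's lemma, $X$ carries a probability measure $\mu$ with $\iint|x-y|^{-m}\,d\mu\,d\mu<\infty$. It has no atoms, so by (P) its support contains a non-periodic point $x_0$. After restricting and normalizing $\mu$, we may assume that it has compact support in the ball $B$ of (L). Choose $\zeta\in C_c^\infty(B)$ equal to one on this support.

Add to an arbitrary $h$ the perturbation $\sum_{i=0}^{p+1}(\zeta(x)A_ix)^{[i]}$, where the $Q\times N$ matrices $A_i$ have independent standard Gaussian entries. For distinct $x,y\in\operatorname{supp}\mu$, the vector $W_j(x)-W_j(y)$ is then Gaussian with covariance $|x-y|^2I_m$. Its density is at most $|x-y|^{-m}$.

Let $\mu_S$ be the restriction of $\mu$ to a Borel set $S$. Let $\|\cdot\|_2$ denote the $L^2$ norm of the density of a measure, taken to be infinite if there is no $L^2$ density. If $k_\varepsilon$ is the centered Gaussian density of variance $\varepsilon$, then

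$$
\mathbb E\,\|k_\varepsilon*(W_j)_*\mu_S\|_2^2=\iint_{S\times S}\mathbb E\,k_{2\varepsilon}\big(W_j(x)-W_j(y)\big)\,d\mu\,d\mu\le\iint_{S\times S}\frac{d\mu\,d\mu}{|x-y|^m}.
$$

By Plancherel's theorem and monotone convergence, the same bound holds for $\mathbb E\|(W_j)_*\mu_S\|_2^2$.

Let $\mathcal S_l$ be a finite Borel partition of $X$ into sets of diameter at most $1/l$, and put

$$
Z_l=\sum_{j=0}^p\sum_{S\in\mathcal S_l}\|(W_j)_*\mu_S\|_2^2 .
$$

Dominated convergence gives $\mathbb EZ_l\to0$, so $\liminf Z_l=0$ almost surely. Averaging over all choices of signs shows that some measure $\nu_l=\sum_{S\in\mathcal S_l}\pm\mu_S$ satisfies $\sum_j\|(W_j)_*\nu_l\|_2^2\le Z_l$. The sets $W_j(X)$ are bounded, so $\sum_j\|(W_j)_*\nu_l\|\to0$ along a subsequence, while $\|\nu_l\|=1$.

Thus (4.1) fails almost surely, and $\mathcal E$ is shy. Taking the union over $p$ completes the proof. ∎

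### 4.3. Non-existence at the threshold

Theorem 4.2 produces a continuous function that is missed. To rule out a closure, one must show that the particular smooth function $h_{p+2}$ is missed. The layered structure of strange attractors makes this possible, even when $d=2Q$.

**Definition 4.3 (Stack).** Let $I=[-2\pi,2\pi]^m$. The set $X$ contains a stack of $m$-discs if there are $C^\infty$ embeddings $e_1,e_2,\dots:I\to U$, with pairwise disjoint images contained in $X$, that converge in $C^1$ to an embedding $e_\infty$.

**Theorem 4.4.** *Suppose that $X$ contains a stack of $2Q$-discs. Then for generic $h$, every $p\ge0$ and every $M<\infty$,*

$$
\inf\Big\{\sup_X|\mathcal R|\ :\ g_j\text{ Borel},\ \int_{W_j(X)}|g_j(y)|\,dy\le M\text{ for all }j\Big\}>0 .
$$

*In particular, for no $p$ is there a decoupled closure whose terms are Borel measurable and bounded on compact sets.*

The idea is to place oscillating densities on many discs. These have more free coefficients than their marginals have significant Fourier modes, so the marginals can be canceled to all orders in the frequency.

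*Proof.* Fix integers $p$ and $M$. Consider finite sums $\nu=\sum_a(e_a)_*(\psi_a\,du)$ with the following properties: the $e_a$ are any smooth embeddings of $I$ with images in $X$; the $\psi_a$ are smooth, real and supported in the interior of $I$; and every $\phi_{ja}=W_j\circ e_a$ with $0\le j\le p$ is an embedding of $I$ in $\mathbb R^m$. Then $(W_j)_*\nu$ has the smooth density

$$
\rho_j=\sum_a\frac{\psi_a}{|\det D\phi_{ja}|}\circ\phi_{ja}^{-1},
$$

where each term is extended by zero. Let $\mathcal O_{p,M}$ be the set of $h$ for which some such $\nu$ satisfies

$$
\Big|\int h^1_{p+2}\,d\nu\Big|>M\sum_{j=0}^p\|\rho_j\|_\infty . \tag{4.2}
$$

Since $\int g_j^1\circ W_j\,d\nu=\int g_j^1\rho_j\,dy$, the gap in (4.2), divided by $\|\nu\|$, is a lower bound for the infimum in the theorem.

The set $\mathcal O_{p,M}$ is open. Indeed, for fixed $\nu$ the maps $\phi_{ja}$ remain embeddings under small changes of $h$, and $\rho_j$ varies continuously in the uniform norm. It remains to show that $\mathcal O_{p,M}$ meets every nonempty open set $\mathcal U\subset\mathcal H$.

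*Step 1: Uniformly regular discs.* By (P), there is an interior point $u_0\in I$ such that $x_0=e_\infty(u_0)\in X$ is non-periodic. Take $B$ as in (L). Since $De_\infty(u_0)$ is injective, (L) allows arbitrary independent small changes of the $Q\times2Q$ matrices $D(h_i\circ e_\infty)(u_0)$. The determinants of $D(W_j\circ e_\infty)(u_0)$, for $0\le j\le p$, are nonzero polynomials in the entries of these matrices. We may therefore fix $h\in\mathcal U$ for which none of them vanishes.

On a small cube around $u_0$, and for all large $a$, the derivative $D(W_j\circ e_a)$ is uniformly close to the invertible matrix $D(W_j\circ e_\infty)(u_0)$. Restrict to this cube, rescale it to $I$, and discard finitely many discs. Then $e_a(I)\subset B$, each $\phi_{ja}$ is an embedding, and

$$
|D\phi_{ja}(u)^\top\xi|\ge\kappa|\xi|\qquad(u\in I,\ \xi\in\mathbb R^m), \tag{4.3}
$$

with $\kappa>0$ independent of $j$ and $a$.

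*Step 2: Canceling the low modes.* Choose $R$ such that all $W_j(X)$ lie in $(-\pi R,\pi R)^m$. Put $b=2\sqrt m/\kappa$, and fix an integer

$$
\ell>(p+1)(2Rb+1)^m .
$$

Only the first $\ell$ discs will be used. Let $\chi\ge0$ be smooth, supported in the interior of $I$, and equal to one on $[-\pi,\pi]^m$. For an integer $\lambda\ge1$, consider real trigonometric polynomials $P_a$ and the associated measure

$$
P_a(u)=\sum_{k\in\mathbb Z^m,\ |k|_\infty\le\lambda}c_{ak}e^{\mathrm ik\cdot u},\qquad \nu=\sum_{a=1}^\ell(e_a)_*(\chi P_a\,du).
$$

The tuples $(P_a)$ form a real vector space of dimension $\ell(2\lambda+1)^m$. The Fourier coefficients of $\rho_j$ on $(-\pi R,\pi R)^m$ are

$$
\hat\rho_j(\xi)=\sum_{a,k}c_{ak}\int\chi(u)\,e^{\mathrm i(k\cdot u-\xi\cdot\phi_{ja}(u))}\,du,\qquad \xi\in R^{-1}\mathbb Z^m . \tag{4.4}
$$

Require that $\hat\rho_j(\xi)=0$ for all $j$ and all $|\xi|\le b\lambda$. Since $\rho_j$ is real, this imposes at most $(p+1)(2Rb\lambda+1)^m<\ell\lambda^m$ real linear conditions. There is consequently a solution with $\sum_{a,k}|c_{ak}|^2=1$. Denote its measure by $\nu_\lambda$, and note that $\sum_{a,k}|c_{ak}|=O(\lambda^{m/2})$.

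*Step 3: Estimating the high modes.* Let $|\xi|>b\lambda$. By (4.3), the phase $(k\cdot u-\xi\cdot\phi_{ja}(u))/|\xi|$ has a gradient of length at least $\kappa-\sqrt m\,\lambda/|\xi|\ge\kappa/2$. Its derivatives of each order are bounded independently of $k$, $\xi$ and $\lambda$, because $\ell$ is fixed. Repeated integration by parts bounds each integral in (4.4) by $C_s|\xi|^{-s}$, for every integer $s$. Summing the Fourier series gives

$$
\|\rho_j\|_\infty\le C_s'\,\lambda^{3m/2-s}\qquad\text{for every }s>m. \tag{4.5}
$$

*Step 4: Perturbing the next measurement.* Choose disjoint open neighborhoods $N_a\subset B$ of the sets $e_a(\operatorname{supp}\chi)$, together with smooth maps $\tau_a:N_a\to\mathbb R^m$ such that $\tau_a\circ e_a$ is the identity on $\operatorname{supp}\chi$. Choose $\zeta_a\in C_c^\infty(N_a)$ equal to one on $e_a(\operatorname{supp}\chi)$. None of these choices depends on $\lambda$. The function $\varphi_\lambda=\sum_a\zeta_a\cdot(P_a\circ\tau_a)$ satisfies

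$$
\int\varphi_\lambda\,d\nu_\lambda=\sum_a\int\chi P_a^2\,du\ge1,\qquad\|\varphi_\lambda\|_{C^r}=O(\lambda^{r+m/2})\quad\text{for every }r,
$$

where the first inequality follows from Parseval's identity.

A basic neighborhood of $h$ constrains only finitely many derivatives. Hence there is an $r$ such that, for all large $\lambda$, both maps

$$
h\pm\lambda^{-r-m}(\varphi_\lambda,0,\dots,0)^{[p+2]}
$$

belong to $\mathcal U$. By (L), they have the same densities $\rho_j$ as $h$. For at least one choice of sign, the left-hand side of (4.2) is at least $\lambda^{-r-m}$. By (4.5) with $s>r+5m/2$, the right-hand side is $o(\lambda^{-r-m})$. So $\mathcal O_{p,M}$ meets $\mathcal U$.

The theorem holds on $\bigcap_{p,M}\mathcal O_{p,M}$. Its last assertion follows from Lemma 2.2. ∎

### 4.4. Approximation without a bound on the terms

Theorem 4.4 leaves room for approximations whose terms grow without bound and nearly cancel. One more smooth dimension excludes these as well. The mechanism, a count of Taylor coefficients, is classical in the theory of superpositions (see [21]). Here it is adapted to a target that depends on the same $h$ as the inner maps.

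**Proposition 4.5.** *Suppose that $X$ contains a smoothly embedded open disc $D$ of dimension $k>2Q$. Then for generic $h$ and every $p$, the infimum of $\int_D|\mathcal R|$ over all continuous $g_0,\dots,g_p$ is positive.*

*Proof.* Fix $p$. Take $B$ as in (L) around a non-periodic point of $D$, and parametrize a piece of $D\cap B$ by $e:\Omega\to D$, with $\Omega\subset\mathbb R^k$ open. Choose $r$ such that

$$
(p+1)\binom{r+m}{m}<\binom{r+k}{k}.
$$

Let $Jv(u)$ be the vector of all derivatives of order at most $r$ of a function $v$ at $u$. Let $\mathsf M(h,u)$ be the matrix with columns $J\big((W_j\circ e)^\alpha\big)(u)$, for $0\le j\le p$ and $|\alpha|\le r$. By the choice of $r$, its column space is a proper subspace. By Taylor's formula, this subspace contains $J(g\circ W_j\circ e)(u)$ for every smooth $g$.

Given a nonempty open set $\mathcal U\subset\mathcal H$, choose $(h,u_0)\in\mathcal U\times\Omega$ at which the rank of $\mathsf M$ is maximal. Put $f=h^1_{p+2}\circ e$. By (L), we can perturb $h$ within $\mathcal U$, without changing $\mathsf M$, so that $Jf(u_0)$ lies outside the column space. Rank is lower semicontinuous. Hence, on a neighborhood of this $(h,u_0)$, the rank of $\mathsf M$ is constant and $Jf$ stays outside its column space.

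Fix any observable in this neighborhood. For $u$ near $u_0$, let $w(u)$ be the component of $Jf(u)$ orthogonal to the column space. It is smooth and nonzero. Take a nonzero bump function $\chi\ge0$ supported near $u_0$. Integration by parts gives $\psi\in C_c^\infty(\Omega)$ such that

$$
\int\chi\,\langle w,Jv\rangle\,du=\int\psi\,v\,du\qquad\text{for all smooth }v.
$$

This functional annihilates $g\circ W_j\circ e$ for smooth $g$, and hence, by uniform approximation, for continuous $g$. Its value on $f$ is $\int\chi|w|^2\,du>0$. The infimum is therefore positive on a nonempty open subset of $\mathcal U$. Intersecting the resulting open dense sets over $p$ completes the proof. ∎

### 4.5. Training data and unseen data

The obstruction in Theorem 4.4 does not show up in the training error, even if the size of the terms is constrained.

**Corollary 4.6.** *Suppose that $X$ contains a stack of $2Q$-discs and that $\gamma>0$. For generic $h$ there are $M<\infty$ and $\varepsilon>0$ with the following properties.*

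1. *For every finite $S\subset X$, there are polynomials $g_j$, bounded by $M$ on $W_j(X)$, such that $\mathcal R=0$ on $S$.*
2. *All Borel maps $g_j$ bounded by $M$ on $W_j(X)$ satisfy $\sup_X|\mathcal R|\ge\varepsilon$.*

*Proof.* Let $h$ be sparse and satisfy Theorem 4.4, and let $f$ be a component of $h_{p+2}|_X$. By (3.1) with $L=p+2$, the rule

$$
\big((h_i^q)_*\nu\big)_{i,q}\longmapsto\int f\,d\nu\qquad(\nu\text{ finitely supported})
$$

defines a functional of norm at most $\|f\|_\infty/\gamma$ on a subspace of the $\ell^1$-sum of $(p+2)Q$ copies of $\ell^1(\mathbb R)$. A Hahn–Banach extension is given by functions $g_{iq}:\mathbb R\to\mathbb R$ bounded by $\|f\|_\infty/\gamma$. Evaluating at point masses gives $f=\sum_{i,q}g_{iq}\circ h_i^q$ on $X$.

Interpolate $g_{iq}$ piecewise linearly on the finite set $h_i^q(S)$, keeping the same bound. Approximate the result by a polynomial on $h_i^q(X)$, and restore the values on $h_i^q(S)$ by a small Lagrange correction. This can be done while increasing the bound by at most one. Each $h_i^q$ is a coordinate of some $W_j$, so grouping the terms proves the first assertion, with $M$ independent of $S$. The second assertion follows from Theorem 4.4. ∎

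The proof also shows that an exact decoupled closure with locally bounded terms does exist in this situation. By Theorem 4.4, its terms cannot all be Borel measurable.

## 5. Results – Linear system

The hypothesis $d<2Q$ in Theorem 4.1 cannot be weakened to $d\le2Q$, for any $Q$ and any memory. Let $\omega/\pi$ be irrational, and consider on $\mathbb C^{2Q}\times\mathbb R$ the map and the forward invariant set

$$
T(z,t)=(e^{\mathrm i\omega}z,\ t/2),\qquad X=\{|z_1|=\dots=|z_{2Q}|=1\}\times\{0,1,\tfrac12,\tfrac14,\dots\}.
$$

There are no periodic points in $X$. The set is a union of $2Q$-dimensional tori and is covered by $O(\varepsilon^{-2Q}\log(1/\varepsilon))$ balls of radius $\varepsilon$, so $d=2Q$. Copies of one coordinate patch in these tori form a stack.

For generic $h$, Theorem 3.3 shows that $(h_0,\dots,h_4)$ is injective on $X$. A continuous closure with cross-time terms therefore exists with $p=3$. By Theorem 4.4, no continuous decoupled closure exists for any $p$.

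If $h$ is linear, on the other hand, the Cayley–Hamilton theorem gives a linear closure, which is decoupled, in agreement with [14]. Exact decoupling can thus be destroyed by an arbitrarily small smooth change of the resolved variables.

## 6. Results – Non-linear systems

### 6.1. Attractors with a homoclinic orbit

An attracting set contains the unstable manifolds of its hyperbolic periodic orbits. In the next statement, $T$ is either a map or the time-$\Delta t$ map of a smooth flow. In the latter case, the periodic orbit is a closed orbit of the flow, and its unstable manifold includes the flow direction.

**Corollary 6.1.** *Suppose that $X$ contains the unstable manifold $W^u$ of a hyperbolic periodic orbit with a transverse homoclinic point, and that $\dim W^u\ge2Q$. Then the conclusions of Theorem 4.4 hold.*

*Proof.* Consider first a map. Let $D\subset W^u$ be a small compact disc around the homoclinic point, disjoint from the periodic orbit. It is transverse to the stable manifold. By the inclination lemma [13], the iterates of $D$ under multiples of the period contain smooth discs converging in $C^1$ to a local unstable disc.

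The iterates of $D$ eventually leave every subset of $W^u$ that is compact in the intrinsic topology. A subsequence of the discs is therefore pairwise disjoint. Restricting their parametrizations to a $2Q$-dimensional cube gives a stack.

For a flow, apply the same argument to the return map on a local section. Thicken the resulting discs in a flow box before restricting to a cube. ∎

### 6.2. Lorenz system

For a flow, the manifold in Corollary 6.1 has dimension at least two. The dimension condition is therefore automatic when $Q=1$.

At the classical parameters $(\sigma,\beta,\rho)=(10,8/3,28)$, the Lorenz attractor is singular hyperbolic [20]. Such an attractor is a nontrivial homoclinic class, and all its closed orbits are hyperbolic [1]. There are thus countably many closed orbits, and (P) holds for the time-$\Delta t$ map for all $\Delta t$ outside a countable set. For these time steps:

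- With one generic resolved variable, there is no continuous decoupled closure of any length.
- With two generic resolved variables, $d\le3<2Q$, and there is a continuous decoupled closure with $p=2$.

## 7. Conclusion

The validity of decoupled memory is governed by the dimension $2Q$ of the augmented state $(\hat x,\delta)$. Below this dimension, two continuous terms give an exact closure, with the memory prescribed by embedding theory. Once the attractor contains a stack of $2Q$-dimensional discs, no finite memory replaces the cross-time interactions, although all training sets can still be fitted with uniformly bounded terms. An exact continuous closure then requires cross-time features or more resolved variables.

The results have three limitations. They concern typical resolved variables and do not decide the question for a prescribed coordinate projection. The error bounds are positive for each $p$, but are not shown to be uniform in $p$. Finally, for a set of Hausdorff dimension above $2Q$ that contains no stack, we have proved that some continuous function is missed, but not that the closure itself is.

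## Appendix A. Sums of two superpositions

The qualitative form of the following lemma is due to Sternfeld [17]. A proof is included for completeness and to obtain the constant.

**Lemma A.1.** *Let $X$ be a compact metric space, and let $V_0,V_1:X\to\mathbb R^m$ be continuous. Suppose that*

$$
\|\nu\|\le K\big(\|(V_0)_*\nu\|+\|(V_1)_*\nu\|\big)
$$

*for all finitely supported $\nu$. Then every $f\in C(X)$ equals $g_0\circ V_0+g_1\circ V_1$ for some $g_i\in C(\mathbb R^m)$ with $\|g_i\|_\infty\le(K+1)\|f\|_\infty$.*

*Proof.* Form the bipartite multigraph with vertex set $Y=V_0(X)\sqcup V_1(X)$, in which each $x\in X$ is an edge from $V_0(x)$ to $V_1(x)$. Let $\partial\nu$ be the measure on $Y$ formed by the two images of $\nu$. Alternating unit masses give $\partial\nu=0$ along a cycle and $\|\partial\nu\|=2$ along a path. By the hypothesis, the graph is a forest whose paths have at most $2K$ edges.

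We remove the leaves in rounds, starting from $X_0=X$. Let $Y_j$ be the set of vertices meeting exactly one edge of $X_j$. Let $E_j$ be the set of edges of $X_j$ meeting $Y_j$, and put $X_{j+1}=X_j\setminus E_j$. The sets $Y_j$ are disjoint. An edge of $X_j$ is the middle edge of a path with $2j+1$ edges. Hence $X$ is the union of at most $K+\frac12$ nonempty sets $E_j$.

All these sets are Borel. Indeed, if $X_j$ is $\sigma$-compact, then so are the two sets

$$
\{(x,y)\in X_j^2:\ x\ne y,\ V_i(x)=V_i(y)\},\qquad i=0,1.
$$

The intersection of their first projections is $X_{j+1}$, which is thus $\sigma$-compact. Likewise, $Y_j$ is a difference of $\sigma$-compact sets.

Let $F_j$ be the set of edges outside $X_j$ that share a vertex with an edge of $X_j$. Each such edge has exactly one shared vertex, because its other endpoint was a leaf when the edge was removed. Let $F_j'\subset F_j$ consist of the edges whose shared vertex lies in $Y_j$. Then

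$$
F_0=\emptyset,\qquad F_{j+1}\subset E_j\cup(F_j\setminus F_j').
$$

Now let $\nu$ be any finite signed Borel measure. The edges meeting $Y_j$ are those of $E_j\cup F_j'$. Each $V_i$ is injective on $X_j\cap V_i^{-1}(Y_j)$, and injective Borel maps preserve total variation. So the contribution of $E_j$ to $\partial\nu$ on $Y_j$ has norm at least $|\nu|(E_j)$. The contribution of $F_j'$ has norm at most $|\nu|(F_j')$. Therefore

$$
|\nu|(E_j)\le|\partial\nu|(Y_j)+|\nu|(F_j'),\qquad\text{and hence}\qquad|\nu|(F_{j+1})\le|\nu|(F_j)+|\partial\nu|(Y_j).
$$

It follows that $|\nu|(E_j)\le\sum_{i\le j}|\partial\nu|(Y_i)\le\|\partial\nu\|$. Summing over $j$ gives $\|\nu\|\le(K+\frac12)\|\partial\nu\|$.

The operator $\partial$ is the adjoint of the map $C(Y)\to C(X)$ given by $(g_0,g_1)\mapsto g_0\circ V_0+g_1\circ V_1$. By the dual form of the open mapping theorem, the image of the open ball of radius $K+\frac12$ contains the open unit ball of $C(X)$. Tietze's theorem extends $g_0$ and $g_1$ to $\mathbb R^m$ with the same bounds. ∎

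## References

[1] V. Araújo and M. J. Pacifico, *Three-Dimensional Flows*, Springer, 2010.

[2] K. Barański, Y. Gutman, and A. Śpiewak, *A probabilistic Takens theorem*, Nonlinearity, 33 (2020).

[3] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, *Combining geometry and combinatorics: A unified approach to sparse signal recovery*, Proc. 46th Allerton Conference, 2008.

[4] R. Chen and R. S. Tsay, *Nonlinear additive ARX models*, J. Amer. Statist. Assoc., 88 (1993).

[5] B. L. Fridman, *Nowhere denseness of the space of linear superpositions of functions of several variables*, Izv. Akad. Nauk SSSR Ser. Mat., 36 (1972).

[6] D. Gale, *A theorem on flows in networks*, Pacific J. Math., 7 (1957).

[7] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., 27 (1992).

[8] R. Kaufman, *On Hausdorff dimension of projections*, Mathematika, 15 (1968).

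[9] R. Kaufman, *Linear superposition of smooth functions*, Proc. Amer. Math. Soc., 46 (1974).

[10] A. N. Kolmogorov, *On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition*, Dokl. Akad. Nauk SSSR, 114 (1957).

[11] X. Liu and D. Xiu, *Predictability of observables of dynamical systems*, arXiv:2603.20641, 2026.

[12] P. A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc., 71 (1965).

[13] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, 1982.

[14] S. Pan and K. Duraisamy, *Data-driven discovery of closure models*, SIAM J. Appl. Dyn. Syst., 17 (2018); arXiv:1803.09318.

[15] T. Sauer, J. A. Yorke, and M. Casdagli, *Embedology*, J. Stat. Phys., 65 (1991).

[16] K. Slote and J. Fish, *Higher-order Kolmogorov–Arnold networks for dynamics*, arXiv:2610.02637, 2026.

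[17] Y. Sternfeld, *Uniformly separating families of functions*, Israel J. Math., 29 (1978).

[18] Y. Sternfeld, *Uniform separation of points and measures and representation by sums of algebras*, Israel J. Math., 55 (1986).

[19] F. Takens, *Detecting strange attractors in turbulence*, Lecture Notes in Math. 898, Springer, 1981.

[20] W. Tucker, *A rigorous ODE solver and Smale's 14th problem*, Found. Comput. Math., 2 (2002).

[21] A. G. Vitushkin and G. M. Henkin, *Linear superpositions of functions*, Russian Math. Surveys, 22 (1967).
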